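# Arbitrarily many stable clusters in systems of globally pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lücken and Yanchuk showed that many stable two-cluster states can coexist among $N$ globally pulse-coupled oscillators whose phase response curve (PRC) vanishes at the threshold. We ask how far this coexistence can go. We give an explicit PRC for which, at sufficiently weak coupling and for sufficiently large $N$, the symmetric $k$-cluster state is stable for every divisor $k\ge2$ of $N$. The same system has at least $\exp(cN^{1/11})$ stable cluster states that are not related by permutations. The range $k\ge2$ is optimal. In the limit of large populations, a $C^3$ PRC with infinitely many linearly stable symmetric cluster states must cross zero at the threshold with positive slope, and then synchrony is unstable. In the averaged model, only finitely many cluster numbers give linearly stable symmetric states with clusters of size at least two.

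## 1 Introduction

Populations of identical oscillators often split into synchronized groups [1, 2, 3]. Such cluster states matter in models of neural activity [4] and in stimulation techniques that break up pathological synchrony [5]. A basic question is how many of them one population can sustain.

Lücken and Yanchuk [6, 7] studied pulse-coupled oscillators [8] whose PRC vanishes at the threshold and may lose smoothness there. They found stability conditions for two-cluster states and exhibited a band of stable size ratios, which gives on the order of $N$ attractors up to permutations. They also showed that, for weak coupling, their conditions become those of the averaged model [2].

More is known in neighboring settings. For the averaged model, Okuda [3] computed the spectrum of symmetric cluster states, and Orosz, Moehlis and Ashwin [9] designed coupling functions that stabilize prescribed cluster states. Integrate-and-fire networks can have many stable cluster states [10, 11], but their clusters are held together by pulses that push oscillators over the threshold, which cannot happen in the model of [6]. Delay is another source of high multistability [12]. The splay state, in which all clusters are single oscillators, has Floquet exponents of order $N^{-2}$ or $N^{-4}$, depending on the smoothness of the model [13, 14]. Politi and Rosenblum [15] found close agreement between pulse-coupled and averaged models at weak coupling.

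In this paper we construct one PRC for which all cluster numbers $k\ge2$ are stable, in a range of weak couplings that does not depend on $k$ (Theorem 1). As a consequence, the number of inequivalent attractors grows faster than any power of $N$ (Theorem 2). We know of no earlier example of either property in the model of [6]. We then show that $k=1$ cannot be added for any $C^3$ PRC (Theorem 3), and that the averaged model has no such example (Proposition 4). Thus the agreement between the two models at weak coupling does not extend to all cluster numbers at once.

Our PRC is a perturbed sine. Sinusoidal coupling is known to be degenerate [16], and degeneracies of this kind can be resolved at second order in the coupling strength [17]. The difficulty here is that infinitely many exponents, which accumulate at zero, must be negative at the same coupling strength.

Section 2 introduces the system, and Sec. 3 gives the multipliers of cluster states. The example is treated in Sec. 4 and its attractors are counted in Sec. 5. Section 6 contains the obstructions. Two longer calculations are placed in the Appendix.

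## 2 The system

We consider $N$ phases $\varphi_j\in[0,2\pi]$ with $\dot\varphi_j=1$. An oscillator that reaches $2\pi$ spikes and is reset to $0$. At that moment every other phase is mapped by
$$\mu(\varphi)=\varphi+\frac{\varkappa}{N}Z(\varphi).\tag{1}$$
Here $\varkappa>0$, and the PRC satisfies $Z\in C^3[0,2\pi]$ and $Z(0)=Z(2\pi)=0$. Its derivatives at the two endpoints may differ. We take $N$ so large that $\mu'>0$; then the cyclic order of the phases is preserved. A burst of $n$ simultaneous spikes acts by the iterate $\mu^n$.

The return map records the phases after each oscillator has spiked once. It is smooth on the closed simplex of ordered configurations [6]. A *stationary $k$-cluster state* is a fixed point with $k$ distinct phases. We call it *stable* if its $N-1$ multipliers lie strictly inside the unit circle. By permutation symmetry, the corresponding periodic orbit then attracts a full neighborhood exponentially. The state is *symmetric* if all clusters have size $n=N/k$ and their bursts are equally spaced in time.

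As in [6], we also admit the limit $N=n=\infty$. There the burst map $\mu^{N/k}$ is replaced by the time-$1/k$ map of $\dot\vartheta=\varkappa Z(\vartheta)$, and stability refers to the limiting multipliers given below.

## 3 Multipliers of cluster states

Number the bursts by $j\in\mathbb Z$. Let $n_j=n_{j+k}$ be their sizes, let $f_j=\mu^{n_j}$, and let $\tau_j$ be the time between bursts $j-1$ and $j$. The cluster that emitted burst $i$ has phase $y_{i,j}$ just before burst $j>i$, where
$$y_{i,i}=0,\qquad y_{i,j+1}=f_j(y_{i,j})+\tau_{j+1}.$$
The dynamics within the cluster subspace is given by $y_{i,i+k}=2\pi$ for all $i$. Stationary states are the positive $k$-periodic solutions $(\tau_j)$. Put
$$q_{i,j}=\prod_{m=i}^{j-1}f_m'(y_{i,m})^{-1}.$$

The phases after a burst depend on the preceding $k-1$ intervals through a triangular map with positive diagonal derivatives. These intervals are therefore coordinates. Since $\partial y_{i,i+k}/\partial\tau_j=q_{i,j}/q_{i,i+k}$, the *inter-cluster* multipliers are those $\zeta$ for which
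$$\sum_{j=i+1}^{i+k}q_{i,j}u_j=0\quad(i\in\mathbb Z),\qquad u_{j+k}=\zeta u_j\tag{2}$$
has a nonzero solution.

A vanishing gap between neighbors stays zero. Hence its row in the Jacobian of the return map, written in terms of gaps, has only a diagonal entry. Consider the gap behind the $m$-th member of the cluster that emits burst $i$. During this burst it receives $m$ spikes at phase $2\pi$ and $n_i-m$ spikes at phase $0$. The remaining, *intra-cluster* multipliers are therefore
$$\frac1{q_{i,i+k}}\left(\frac{f_i'(2\pi)}{f_i'(0)}\right)^{p},\qquad p=\frac m{n_i},\quad 0<m<n_i.\tag{3}$$
For $N=\infty$ we let $p$ range over $[0,1]$.

For a symmetric state, write $f=\mu^n$. The conditions become
$$y_0=0,\qquad y_{j+1}=f(y_j)+\tau,\qquad y_k=2\pi.\tag{4}$$
If $f$ is extended to an increasing homeomorphism of $\mathbb R$, then $y_k$ increases strictly from $0$ to $\infty$ with $\tau\ge0$. So (4) has exactly one solution, and its points $y_j$ increase. Define
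$$q_j=\prod_{m<j}f'(y_m)^{-1},\qquad M=\frac1{q_k},\qquad P(z)=\sum_{j=1}^kq_jz^{j-1}.$$
By (2), the inter-cluster multipliers are the $k$-th powers of the roots of $P$. If $Z'(0)=Z'(2\pi)$, all intra-cluster multipliers equal $M$.

Throughout, $\varepsilon=1/k$, $\theta_j=2\pi j/k$ and $\Delta a_j=a_{j+1}-a_j$. We write $\langle a\rangle=\frac1k\sum_{j=0}^{k-1}a_j$, where functions of the phase are evaluated at the points $\theta_j$.

## 4 Stability of all symmetric multi-cluster states

Fix $0<b\le1/2$ and let
$$Z(\varphi)=\sin\varphi+bE(\varphi),\qquad E(\varphi)=\frac{\varphi^2(2\pi-\varphi)^2}{24}-\frac{\pi^2}{3}(1-\cos\varphi).\tag{5}$$
The periodic extension of $E$ from $[0,2\pi]$ is even and $C^2$. Near zero it equals $-\frac\pi6|\varphi|^3+O(\varphi^4)$. Its Fourier coefficients are $e_m=-m^{-4}$ for $|m|\ge2$.

**Theorem 1.** *For the PRC (5) there are $\varkappa_0,N_0,c>0$, depending only on $b$, with the following property. If $0<\varkappa\le\varkappa_0$, $N\ge N_0$, and $k\ge2$ divides $N$, then all multipliers of the symmetric $k$-cluster state have modulus at most $\exp(-c\varkappa^3k^{-4})$. For $N=\infty$ the same holds for every $k\ge2$.*

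We will expand the logarithms of the multipliers in $\varkappa$. To control the remainders for all $k$ at once, we let $\varkappa$ be complex. In this section and in the Appendix, constants depend only on $b$.

### 4.1 Expansion in the coupling strength

Regard (5) as an entire function. For $\varkappa$ in a small complex disc $|\varkappa|\le\varkappa_1$ we have $f=\mathrm{id}+\varepsilon V$, where $V$ is holomorphic and $V=O(\varkappa)$ on $|y|\le20$. Equation (4) reads $k\tau=2\pi-\varepsilon\sum_{j<k}V(y_j)$. The right side is a contraction in $k\tau$ on $|k\tau-2\pi|\le1$. Thus $\tau$ and the $y_j$ are holomorphic in $\varkappa$, and so are
$$L_j=\log f'(y_j)=O(\varkappa\varepsilon),\qquad \Lambda=\log M=\sum_{j<k}L_j=O(\varkappa).$$

We have $(1-z)P(z)=1+\sum_{j=0}^{k-1}\Delta q_jz^j-q_kz^k$. For $l\not\equiv0 \pmod k$ and $|\delta|\le1$, the equation $P(z)=0$ therefore becomes
$$e^\delta-1=\sum_{j=0}^{k-1}\Delta q_j\,z^j,\qquad z=\exp\big(\mathrm i\theta_l+\varepsilon(\Lambda+\delta)\big).\tag{6}$$
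The sum is $O(\varkappa)$. By Rouché's theorem, (6) has exactly one solution $\delta_l$ in the unit disc. It is holomorphic in $\varkappa$ and of size $O(\varkappa)$. This yields all $k-1$ roots $z_l$ of $P$.

Every multiplier is thus $e^\Lambda$ or one of the numbers $e^{\Lambda+\delta_l}$. For real $\varkappa$ we have $\delta_{-l}=\overline{\delta_l}$. It suffices to prove
$$\Lambda\le-c\varkappa^3k^{-4},\qquad \operatorname{Re}\delta_l\le0\quad(1\le l\le k/2).\tag{7}$$

Appendix 8.1 shows that, on the whole complex disc and for $1\le l\le k/2$,
$$\Lambda=O(k^{-4}),\qquad\delta_{\pm l}=O(l^{-3}),\qquad\delta_l+\delta_{-l}=O(l^{-6}).\tag{8}$$
Denote the coefficient of $\varkappa^s$ by a superscript $(s)$. Cauchy's estimates and (8) give, for small real $\varkappa$,
$$\begin{aligned}\Lambda&=\varkappa\Lambda^{(1)}+\varkappa^2\Lambda^{(2)}+O(\varkappa^3k^{-4}),\\ \operatorname{Re}\delta_l&=\varkappa\operatorname{Re}\delta_l^{(1)}+\varkappa^2\operatorname{Re}\delta_l^{(2)}+O(\varkappa^3l^{-6}).\end{aligned}\tag{9}$$

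To compute the coefficients, put $\alpha=\pi/k$ and
$$\Sigma_1(l)=\alpha\cot\alpha l,\qquad \Sigma_s(l)=\sum_{m\in l+k\mathbb Z}m^{-s}\quad(s\ge2),\qquad r=\Sigma_1(1).$$
The same series, summed symmetrically, represents $\Sigma_1$. For a $k$-periodic sequence $a$, define a periodic primitive $Ia$ by
$$(Ia)_0=0,\qquad\Delta(Ia)_j=\varepsilon\left(\tfrac12(a_j+a_{j+1})-\langle a\rangle\right).$$
The operator $I$ exchanges even and odd sequences. For $m\not\equiv0$,
$$Ie^{\mathrm im\theta}=\frac{\Sigma_1(m)}{2\pi\mathrm i}(e^{\mathrm im\theta}-1),\qquad I\cos=\frac r{2\pi}\sin,\qquad I\sin=\frac r{2\pi}(1-\cos).\tag{10}$$

Iterating (1) gives $f=\mathrm{id}+\varkappa\varepsilon Z+\frac12\varkappa^2\varepsilon^2(1-\frac1n)ZZ'+O(\varkappa^3)$. With $F=(ZZ')'/(2N)$, it follows that
$$k\log f'=\varkappa Z'+\varkappa^2\left(\tfrac\varepsilon2ZZ''-F\right)+O(\varkappa^3).$$
From (4) and $Z(0)=0$ we get $y_j=\theta_j+\varkappa(IZ-\frac\varepsilon2Z)_j+O(\varkappa^2)$. Hence
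$$kL=\varkappa Z'+\varkappa^2(Z''\,IZ-F)+O(\varkappa^3).$$
Since $E'$ is odd and $k\ge2$,
$$\Lambda^{(1)}=\langle Z'\rangle=0,\qquad\Lambda^{(2)}=\langle Z''\,IZ-F\rangle.\tag{11}$$

Next, $\Delta q_j=-L_j\big(1-\sum_{m<j}L_m-\frac12L_j\big)+O(\varkappa^3)$. Using $Z'(0)=1$, we obtain
$$k\Delta q=-\varkappa Z'+\varkappa^2\left(Z'\,IZ'+\tfrac\varepsilon2Z'-Z''\,IZ+F\right)+O(\varkappa^3).$$
Insert this and $z^j=e^{\mathrm il\theta_j}\big(1+\varkappa j\varepsilon\delta_l^{(1)}+O(\varkappa^2)\big)$ into (6). The result is
$$\delta_l^{(1)}=-\langle Z'e^{\mathrm il\theta}\rangle,\qquad \delta_l^{(2)}=\Big\langle\big(Z'\,IZ'-Z''\,IZ+F-\delta_l^{(1)}\psi Z'\big)e^{\mathrm il\theta}\Big\rangle.\tag{12}$$
Here $\psi$ is the odd periodic sequence with $\psi_0=0$ and $\psi_j=j\varepsilon-\frac12$ for $0<j<k$.

Only the even part of $F$ contributes to $\Lambda^{(2)}$ and $\operatorname{Re}\delta_l^{(2)}$. This part is $(\sin^2+b^2E^2)''/(4N)$. The periodic extension of $E^2$ is $C^6$ and piecewise smooth, so its Fourier coefficients are $O(m^{-8})$. Therefore $F$ contributes $O(N^{-1}k^{-6})$ to $\Lambda^{(2)}$ and $O(N^{-1}l^{-6})$ to $\operatorname{Re}\delta_l^{(2)}$.

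### 4.2 Intra-cluster stability

Let $k\ge3$. Parity and (10) give
$$\langle Z''\,IZ\rangle=b\langle E''\,I\sin-\sin\cdot IE\rangle=\frac{br}{2\pi}\langle G\rangle,\qquad G=E''-(E''+E)\cos.$$
The average $\langle G\rangle$ is the sum of the Fourier coefficients $\hat G_m$ over $m\in k\mathbb Z$. We have $\hat G_0=0$. For $x=m^2\ge9$,
$$\hat G_m=\frac1{m^2}-\frac12\sum_\pm\left(\frac1{(m\pm1)^2}-\frac1{(m\pm1)^4}\right)=-\frac{2x^3-13x^2+4x-1}{x(x-1)^4}\le-\frac1{2m^4}.$$
Thus $\langle G\rangle\le-k^{-4}$. Since $r>1/2$ for $k\ge3$, (9) yields
$$\Lambda\le-\varkappa^2k^{-4}\left(\frac b{4\pi}-\frac CN-C\varkappa\right).$$
This proves the first part of (7) for $k\ge3$, once $N$ is large and $\varkappa$ is small.

### 4.3 Inter-cluster stability

For $l=1$, (12) gives $\operatorname{Re}\delta_1^{(1)}=-\langle\cos^2\rangle\le-1/2$. So $\operatorname{Re}\delta_1<0$ for small $\varkappa$, uniformly in $k$.

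For $2\le l\le k/2$ the coefficient $\delta_l^{(1)}$ is purely imaginary. Appendix 8.2 shows that the terms of (12) other than $F$ contribute at most $-\frac{5b}{4\pi}l^{-6}$ to $\operatorname{Re}\delta_l^{(2)}$. By (9),
$$\operatorname{Re}\delta_l\le-\varkappa^2l^{-6}\left(\frac{5b}{4\pi}-\frac CN-C\varkappa\right).$$
This proves the second part of (7).

### 4.4 The case of two clusters

For $k=2$ the operator $I$ vanishes, and we need the third order. We have $E(\pi)=\pi^2(\pi^2-16)/24$ and $E''(\pi)=\pi^2/6$, whose product exceeds $-5$. As $b\le1/2$,
$$\Lambda^{(2)}=-\langle F\rangle=-\frac{2+b^2E(\pi)E''(\pi)}{4N}\le0.$$

First let $N=\infty$. By (4), $y_1=\pi-d$ and $f(y_1)=\pi+d$ for some $d$. Since $f$ is a flow map, $\int_{\pi-d}^{\pi+d}d\varphi/Z=\varkappa/2$, so $d=\varkappa Z(\pi)/4+O(\varkappa^3)$. Also $f'(0)=e^{\varkappa/2}$ and $f'(y_1)=Z(\pi+d)/Z(\pi-d)$. Using $Z'(\pi)=-1$ and $Z'''(\pi)=1$, we find
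$$\Lambda=\int_{\pi-d}^{\pi+d}\frac{1+Z'}Z\,d\varphi=\frac{Z(\pi)+2Z''(\pi)}{3Z(\pi)^2}\,d^3+O(d^5).$$
Therefore
$$\Lambda^{(3)}=\frac{b^2\pi^4(\pi^2-16)(\pi^2-8)}{192\cdot24^2}<0.$$

As $N\to\infty$, the function $\Lambda$ converges uniformly on the complex disc. Hence $\Lambda^{(3)}$ stays below a negative constant for large $N$. So $\Lambda\le-c\varkappa^3$ for small $\varkappa$, which completes the proof of Theorem 1. ∎

## 5 Unequal clusters and the number of attractors

The stability margin in Theorem 1 is polynomial in $1/k$. This allows us to move oscillators between clusters.

**Theorem 2.** *Fix the PRC (5) and a sufficiently small $\varkappa>0$. There are $c_1,c_2>0$, depending on $b$ and $\varkappa$, with the following properties. If $k\ge2$ and integers $n_0,\dots,n_{k-1}$ with sum $N$ satisfy*
$$\eta:=\frac1N\Big(1+\max_i|n_i-N/k|\Big)\le c_1k^{-11},\tag{13}$$
*then there is a stable stationary state with these cluster sizes in this firing order. For all large $N$, the system has stable $k$-cluster states for every $2\le k\le c_2N^{1/11}$. It also has at least $\exp(c_2N^{1/11})$ stable periodic orbits that are pairwise unrelated by permutations.*

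In this section constants may depend on $\varkappa$. Let $n=\lfloor N/k\rfloor$. We compare with the symmetric state of $kn$ oscillators at coupling $\varkappa kn/N$, which has the same map $\mu$. For small $c_1$ we have $kn\ge N_0$, and this coupling lies in $[\varkappa/2,\varkappa]$. So Theorem 1 applies to the comparison state.

We first claim that its polynomial satisfies
$$|P(z)|\ge ck^{-4}\qquad(|z|=1).\tag{14}$$
By (8) and the Schwarz lemma, $|z_l-e^{\mathrm i\theta_l}|\le\varepsilon|l|^{-3}$ for $1\le|l|\le k/2$ when $\varkappa$ is small. Let $e^{\mathrm i\theta_m}$ be a $k$-th root of unity nearest to $z$. All others have distance at least $2\varepsilon$ from $z$. In $P(z)=q_k\prod_l(z-z_l)$ we may therefore replace $z_l$ by $e^{\mathrm i\theta_l}$ for all $l\not\equiv m$, at the cost of a bounded factor. Moreover,
$$\frac{|z^k-1|}{|z-e^{\mathrm i\theta_m}|}\ge\frac{2k}\pi.$$
If $m\equiv0$, this gives $|P(z)|\ge ck$. Otherwise it gives $|P(z)|\ge ck(1-|z_m|)$, and $1-|z_m|\ge ck^{-5}$ by Theorem 1. This proves (14).

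Use the norm $\|u\|=\langle|u|^2\rangle^{1/2}$. Consider $k$-periodic intervals $(\tau_j)$ within distance $\varrho=Kk^5\eta$ of the constant sequence $\tau$. Here $K$ is a large constant, and $c_1$ is chosen after $K$.

We have $\|f_i-f\|_{C^1}=O(\eta)$, and $f'-1$ and $f''$ are $O(\varepsilon)$. The discrete Gronwall inequality gives
$$y_{i,j}-y_{j-i}=O(k\varrho),\qquad q_{i,j}-q_{j-i}=O(k\varrho)\qquad(i\le j\le i+k).\tag{15}$$

Let $\Phi=(y_{i,i+k}-2\pi)_{0\le i<k}$. At the constant sequence, $\|\Phi\|=O(k\eta)$. Let $J$ be the circulant matrix $(Ju)_i=M\sum_{j=1}^kq_ju_{i+j}$. Its eigenvalues are $MzP(z)$ with $z^k=1$, so $\|J^{-1}\|=O(k^4)$. By (15), $\|D\Phi-J\|=O(k^2\varrho)$ on the ball. The product of these two bounds is $O(Kk^{11}\eta)$, which is small by (13).

Subtracting $J^{-1}\Phi$ is thus a contraction of the ball into itself, and $\Phi$ has a zero there. Its intervals are positive, since $\sqrt k\,\varrho$ is small compared with $\varepsilon$. This is the required stationary state.

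By (3) and (15), its intra-cluster multipliers are $M+O(k\varrho)<1$. For the other multipliers, interpolate linearly between the coefficients $q_{j-i}$ and $q_{i,j}$ in (2). They stay positive, so the multipliers move continuously. For $|\zeta|=1$, the unperturbed operator on sequences with $u_{j+k}=\zeta u_j$ is normal. Its eigenvalues are $zP(z)$ with $z^k=\zeta$. The perturbation has norm $O(k^2\varrho)$, which is below the bound (14). So no multiplier reaches the unit circle, and the state is stable.

Finally, let $2\le k\le(c_1N/3)^{1/11}$ and start from sizes within $1$ of $N/k$. In each of $\lfloor k/2\rfloor$ disjoint pairs of clusters, we may move one oscillator from the first cluster to the second. All $2^{\lfloor k/2\rfloor}$ choices satisfy (13). Two of the resulting orbits can be related by a permutation only if their size vectors are cyclic shifts of each other. This leaves at least $2^{\lfloor k/2\rfloor}/k$ classes. Taking $k$ maximal proves Theorem 2. ∎

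## 6 Limits of coexistence

We now return to general PRCs and arbitrary coupling strength.

**Theorem 3.** *Fix $\varkappa>0$ and $Z\in C^3[0,2\pi]$ with $Z(0)=Z(2\pi)=0$. Suppose that symmetric $k$-cluster states with cluster sizes $3\le n\le\infty$ are stable along a sequence $k\to\infty$. Then*
$$Z'(0)=Z'(2\pi)\ge0.$$
*If the common value is zero, then $Z(2\pi-\varphi)=Z(\varphi)$ for all $\varphi$, and every $n$ in the sequence is finite.*

By (3) with $k=1$, all multipliers of the synchronous state are then at least $1$. So $k=1$ cannot be added to Theorem 1 by another choice of PRC. For $N=\infty$ the slope must be positive. In particular, the PRCs with $Z'(0)=Z'(2\pi)=0$ studied in [6] have only finitely many stable symmetric states in that limit.

For the proof, note that $\tau$, $\Delta y_j$, $f'-1$, $f''$ and $f'''$ are all $O(\varepsilon)$. Set $y_{k+1}=2\pi+\tau$. The trapezoidal rule gives, for $0\le j<k$,
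$$\frac{\Delta y_{j+1}}{\Delta y_j}=\frac{f(y_{j+1})-f(y_j)}{y_{j+1}-y_j}=\sqrt{f'(y_j)f'(y_{j+1})}\,\big(1+O(\varepsilon^3)\big).\tag{16}$$
Since $\Delta y_k=\Delta y_0$, the product over $j$ yields $M\sqrt{f'(2\pi)/f'(0)}=1+O(\varepsilon^2)$. The logarithms of the multipliers (3) are therefore
$$\left(p-\tfrac12\right)\varkappa\varepsilon\big(Z'(2\pi)-Z'(0)\big)+O(\varepsilon^2).$$
For $n\ge3$, values $p\le1/3$ and $p\ge2/3$ both occur. Stability for arbitrarily large $k$ forces $Z'(0)=Z'(2\pi)$, and then $\log M=O(\varepsilon^2)$.

The roots of $P$ satisfy $\prod_l|z_l|=q_1/q_k=M/f'(0)$. Hence
$$k\sum_l\log|z_l|=-\varkappa Z'(0)+O(\varepsilon).\tag{17}$$
The left side is negative, so $Z'(0)\ge0$.

Suppose that $Z'(0)=0$. Then (17) gives $k\sum_l(1-|z_l|)\to0$. Consider the Blaschke product
$$B(z)=\frac{P(z)}{z^{k-1}P(1/z)}=\prod_l\frac{z-z_l}{1-\bar z_lz}$$
at $z=e^{-\sigma\varepsilon}$, with $\sigma>0$ fixed. It is positive there, and
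$$0\le1-B(z)^2\le\sum_l\frac{(1-z^2)(1-|z_l|^2)}{|1-\bar z_lz|^2}\le\frac4{1-z}\sum_l(1-|z_l|)\to0.$$

Partial products of (16) show that $q_j=(1+O(\varepsilon))\,\tau/\Delta y_j$. The $q_j$ are bounded above and away from zero, and hence so is $k\tau$. Along a subsequence, $k\tau\to T>0$. Then (4) is a convergent Euler scheme for
$$\phi'=T+\varkappa Z(\phi),\qquad\phi(0)=0,\quad\phi(1)=2\pi,$$
with $\phi'>0$, and $q_j-T/\phi'(j\varepsilon)\to0$ uniformly. So $B(z)\to1$ means that
$$\int_0^1\frac{e^{-\sigma t}}{\phi'(t)}\,dt=\int_0^1\frac{e^{-\sigma t}}{\phi'(1-t)}\,dt\qquad\text{for all }\sigma>0.$$
It follows that $\phi'(t)=\phi'(1-t)$. Thus $\phi(1-t)=2\pi-\phi(t)$, and $Z(2\pi-\varphi)=Z(\varphi)$.

If $Z$ has this symmetry and $n=\infty$, the reflection $y\mapsto2\pi-y$ conjugates $f$ to $f^{-1}$. Induction in (4) gives $y_{k-j}=2\pi-f(y_j)$, and so $f'(y_{k-j})f'(y_j)=1$. Then $\prod_l|z_l|=\prod_{j=1}^{k-1}f'(y_j)=1$, which contradicts stability. ∎

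### 6.1 The averaged model

The model with which [6] compares its conditions is
$$\dot\varphi_i=1+\frac\varkappa N\sum_{j=1}^NZ(\varphi_i-\varphi_j),\tag{18}$$
where $Z$ is extended periodically. Here stability means that all exponents, apart from that of the common rotation, have negative real part.

**Proposition 4.** *Let $Z\in C^3[0,2\pi]$ with $Z(0)=Z(2\pi)=0$. Only finitely many $k$ admit a stable symmetric $k$-cluster state of (18) with cluster size $n\ge2$.*

Let $\gamma_m$ be the Fourier coefficients of the even part of $Z'$. This part is continuous and piecewise $C^2$, so $\gamma_m=O(m^{-2})$. Also $\gamma_0=0$. Put $\Gamma_l=\sum_{m\equiv l}\gamma_m$.

As in [3], the inter-cluster exponents are $\varkappa\langle Z'(1-e^{-\mathrm il\theta})\rangle$. Their real parts are $\varkappa(\Gamma_0-\Gamma_l)$. The intra-cluster exponents are
$$\varkappa\varepsilon\Big((1-p)Z'(0)+pZ'(2\pi)+\sum_{j=1}^{k-1}Z'(\theta_j)\Big),\qquad p=\tfrac1n,\dots,\tfrac{n-1}n,$$
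and their mean is $\varkappa\Gamma_0$. Stability thus requires $\Gamma_0<0$ and $\Gamma_0<\Gamma_l$ for all $l\not\equiv0$.

As $k\to\infty$, we have $\Gamma_0\to0$ and $\Gamma_l\to\gamma_l$ for each fixed $l$. Stability for infinitely many $k$ would give $\gamma_l\ge0$ for all $l$. But then $\Gamma_0\ge0$ for every $k$, a contradiction. ∎

## 7 Discussion

We have asked how far the coexistence of two-cluster states found in [6] can be extended. For symmetric states of large populations, the answer is sharp. The set of stable cluster numbers can be $\{2,3,4,\dots\}$, and it cannot contain $1$ if it is infinite. For finite populations, the number of inequivalent attractors can grow superpolynomially.

Proposition 4 shows why averaging misses this. In (18), the same Fourier coefficients decide whether clusters hold together and whether their spacing is stable, and the two demands conflict for large $k$. For the PRC (5), both effects vanish at first order, except in the modes $l=\pm1$. At second order, the slope at the threshold combines with the jump of the third derivative, and both effects are stabilizing.

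The attraction we prove is weak, and we make no claim about the size of the basins. We have not made $\varkappa_0$ and $N_0$ explicit, and we do not claim that the exponent $1/11$ is optimal. Theorem 3 concerns symmetric states only. We leave open whether a fixed unimodal PRC of the family in [6] can have stable states with arbitrarily many unequal clusters.

## 8 Appendix

### 8.1 Estimates uniform in the number of clusters

We prove (8) for complex $|\varkappa|\le\varkappa_1$. Since $\Lambda$ and the $\delta_l$ are bounded, we may assume that $k$ and $l$ are large.

Continue $y_j$ and $q_j$ a few steps beyond $j=k$, using the holomorphic map $g=f+\tau$. The operators $u\mapsto u\circ g-u$ and $u\mapsto(u\circ g)/g'-u$ have norm $O(\varepsilon)$ from bounded holomorphic functions on a disc to those on a fixed smaller disc. Applying them repeatedly to $u=\mathrm{id}$ and to $u=1$, respectively, gives
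$$\Delta^my_j=O(\varepsilon^m),\qquad\Delta^mq_j=O(\varepsilon^m)\qquad(0\le j\le k,\ 1\le m\le7).\tag{19}$$

**The two sides of the threshold.** Put
$$\begin{aligned}f_+(y)&=f(y),& y_j^+&=y_j,& q_j^+&=q_j,\\ f_-(y)&=f(2\pi+y)-2\pi,& y_j^-&=y_{k+j}-2\pi,& q_j^-&=q_{k+j}/q_k.\end{aligned}$$
The entire function (5) satisfies $Z''(0)=0$ and $Z(2\pi+y)-Z(y)=\pi by^3/3$. When maps that fix $0$ and have no quadratic term are composed, the quartic coefficient does not depend on the cubic ones. Hence
$$f_\pm(y)=\rho y+\varepsilon\big(a_\pm y^3+ay^4+O(y^5)\big),\tag{20}$$
with bounded coefficients, a common value $a$, and $\rho=e^\lambda$ where $\lambda=O(\varepsilon)$.

Let $\tilde y_j=\tau(1+\rho+\dots+\rho^{j-1})$. For $0\le j\le5$, (20) gives
$$y_j^\pm=\tilde y_j+\tfrac14\varepsilon\tau^3a_\pm j^2(j-1)^2+O(\varepsilon^5),\qquad q_j^\pm=\rho^{-j}+O(\varepsilon^3).\tag{21}$$

**The bound for $\Lambda$.** We use an interpolating vector field in the sense of [18]. Let $Q_j$ be the polynomial of degree at most five with $Q_j(t)=y_{j+t}$ for $t=0,\dots,5$. Put $v_j=Q_j'(0)$.

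By (19) and Newton's formula, $Q_j^{(m)}=O(\varepsilon^m)$ on $[0,5]$ for $m\ge1$. Also $v_j=\Delta y_j+O(\varepsilon^2)$, so $|v_j|\ge\varepsilon$. The polynomial $Q_{j+1}$ interpolates $g\circ Q_j$, whose sixth derivative is $O(\varepsilon^6)$. Thus
$$v_{j+1}=f'(y_j)v_j+O(\varepsilon^6),\qquad\text{and so}\qquad v_k=Mv_0\big(1+O(\varepsilon^4)\big).$$
On the other hand, $t^2(t-1)^2$ has zero derivative at $0$, so (21) gives $v_k-v_0=O(\varepsilon^5)$. Therefore $M=1+O(\varepsilon^4)$, which is the first bound in (8).

**The bounds for $\delta_{\pm l}$.** Let $\delta=\delta_{\pm l}$, let $z$ be the corresponding root, and put $w=z/(1-z)$. Both $w$ and $1+w$ are $O(k/l)$. Summation by parts reads
$$\sum_{j=0}^{k-1}u_jz^j=(1+w)(u_0-z^ku_k)+w\sum_{j=0}^{k-1}\Delta u_j\,z^j.$$
Define
$$\mathcal S[u]=(1+w)\sum_{m=0}^4w^m\Delta^mu_0,\qquad D_j=q_j^+-q_j^-.$$
Apply summation by parts six times in (6), and use (19) and $q_kz^k=e^\delta$. This gives
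$$(e^\delta-1)\big(1+\mathcal S[\Delta q^-]\big)=\mathcal S[\Delta D]+O(l^{-6}).\tag{22}$$

Let $A=\rho+(\rho-1)w=1+O(1/l)$. By (19) and (21), the $m$-th difference of $q_j^--\rho^{-j}$ at $j=0$ is $O(\varepsilon^{\max(m,3)})$ for $m\le5$. Summing the geometric series that belongs to $\rho^{-j}$, we get
$$1+\mathcal S[\Delta q^-]=A^{-1}+O(l^{-3}).\tag{23}$$

For $0\le j\le4$, the recursion $q^\pm_{j+1}=q^\pm_j/f_\pm'(y^\pm_j)$, together with (20) and (21), gives
$$\rho D_{j+1}-D_j=-\rho^{-j-1}(f_+'-f_-')(\tilde y_j)+O(\varepsilon^6).$$
By (20), $f_+'-f_-'$ has only quadratic and quartic terms, up to $O(\varepsilon y^5)$. Moreover,
$$\rho^{-j}\tilde y_j^2=\frac{\tau^2}\rho\,\frac{\sinh^2(\lambda j/2)}{\sinh^2(\lambda/2)}$$
is even in $j$. Hence there are bounded $A_2,A_4$, independent of $j$ and $l$, with
$$\rho\,\Delta D_j+(\rho-1)D_j=A_2\varepsilon^3j^2+A_4\varepsilon^5j^4+O(\varepsilon^6).$$

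Apply $\mathcal S$ to this identity. Since $D_0=0$, we have $\mathcal S[D]=w\mathcal S[\Delta D]-(1+w)w^5\Delta^5D_0$. On polynomial sequences of degree at most four, $\mathcal S[u]$ is the rational function that continues $\sum_{j\ge0}u_jz^j$. With $\partial=z\,d/dz$, we obtain
$$A\,\mathcal S[\Delta D]=H(z)+O(l^{-6}),\qquad H(z)=\big(A_2\varepsilon^3\partial^2+A_4\varepsilon^5\partial^4\big)\frac1{1-z}.\tag{24}$$

For $z=\exp(\pm\mathrm i\theta_l+\varepsilon\sigma)$ with $|\sigma|\le2$, we have $H=O(l^{-3})$ and $\varepsilon\,\partial H=O(l^{-4})$. Now (22)–(24) give $e^\delta-1=H(z)+O(l^{-6})$. Thus $\delta=O(l^{-3})$, and also $\Lambda+\delta=O(l^{-3})$. Substituting back,
$$\delta_{\pm l}=H(e^{\pm\mathrm i\theta_l})+O(l^{-6}).$$
Finally, $H(1/z)=-H(z)$, because $(1-z)^{-1}+(1-1/z)^{-1}=1$. This proves the remaining bounds in (8).

### 8.2 The sign of the inter-cluster coefficient

Let $2\le l\le k/2$. Write $\Sigma_s=\Sigma_s(l)$, $\Sigma_s^\pm=\Sigma_s(l\pm1)$ and $e_{l,s}=\sum_{m\equiv l}m^se_m$. Then $\delta_l^{(1)}=\mathrm ib\,e_{l,1}$.

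By parity, the terms of (12) other than $F$ contribute $bR/(4\pi)$ to $\operatorname{Re}\delta_l^{(2)}$, where
$$R=4\pi\Big\langle\big(\cos\cdot IE'+E'\,I\cos+\sin\cdot IE-E''\,I\sin+e_{l,1}\,\psi\cos\big)\cos l\theta\Big\rangle.$$
We must show that $R\le-5l^{-6}$.

Use (10) and $\langle\psi\sin m\theta\rangle=-\Sigma_1(m)/(2\pi)$. The five terms give, in the same order,
$$R=\sum_\pm\Big[\Sigma_1^\pm e_{l\pm1,1}\mp r\,e_{l\pm1,1}\pm\Sigma_1^\pm e_{l\pm1,0}+r\,(e_{l,2}-e_{l\pm1,2})-\Sigma_1^\pm e_{l,1}\Big].$$
The coefficient $e_0$ does not occur. The coefficients $e_{\pm1}$ occur only if $l\mp1\equiv\pm1$, and then they cancel. We may therefore put $e_m=-m^{-4}$ for all $m\ne0$, which gives
$$R=\sum_\pm\Big[\Sigma_1^\pm\big(\Sigma_3-\Sigma_3^\pm\mp\Sigma_4^\pm\big)+r\big(\Sigma_2^\pm\pm\Sigma_3^\pm-\Sigma_2\big)\Big].$$

The products are removed by the identities
$$\Sigma_1\Sigma_3=\Sigma_4-\tfrac{\alpha^2}3\Sigma_2,\qquad\Sigma_1\Sigma_4=\Sigma_5-\tfrac{\alpha^2}3\Sigma_3,$$
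$$(\Sigma_1^++\Sigma_1^-)\Sigma_3=\Sigma_3(1)(\Sigma_1^--\Sigma_1^+)-2\Sigma_2(1)\Sigma_2.$$
To verify them, regard $l$ as complex. In each identity, both sides are $k$-periodic, have the same principal parts, and tend to zero as $|\operatorname{Im}l|\to\infty$.

We arrive at $R=\sum_{m\equiv l}\mathcal R(m)$, with
$$\mathcal R(m)=\sum_{x\in\{\frac1{m-1},\,\frac{-1}{m+1}\}}\Big[x^5-x^4+\big(r+\tfrac{\alpha^2}3\big)(x^2-x^3)+\Sigma_3(1)\,x\Big]-\frac{2\big(r+\Sigma_2(1)\big)}{m^2}.$$

The cotangent series reads $\Sigma_1(t)=t^{-1}-\sum_{j\ge1}\beta_j\alpha^{2j}t^{2j-1}$ for $0<|t|<k$, with $\beta_1=1/3$ and all $\beta_j>0$. Since $\Sigma_2=-\Sigma_1'$ and $\Sigma_3=\Sigma_1''/2$, it yields
$$r+\tfrac{\alpha^2}3\le1,\qquad\Sigma_3(1)\le1,\qquad r+\Sigma_2(1)\ge2.$$

Every $m\equiv l$ has $|m|\ge2$, so $\omega=1/(m^2-1)$ lies in $(0,1/3]$. The two values of $x$ have sum $2\omega>0$ and product $-\omega$, and both satisfy $x^2-x^3\ge0$. Therefore
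$$\mathcal R(m)\le\sum_x(x^5-x^4-x^3+x^2+x)-\frac4{m^2}=\frac{2\omega^3}{1+\omega}\big(16\omega^3+28\omega^2+5\omega-9\big).$$
The last bracket is at most $-98/27$, and $2/(1+\omega)\ge3/2$. Hence $\mathcal R(m)\le-5\omega^3\le-5m^{-6}$ for every $m\equiv l$. Keeping only the term $m=l$ gives $R\le-5l^{-6}$.

## References

[1] D. Golomb, D. Hansel, B. Shraiman, H. Sompolinsky, Clustering in globally coupled phase oscillators, Phys. Rev. A 45 (1992) 3516.

[2] D. Hansel, G. Mato, C. Meunier, Clustering and slow switching in globally coupled phase oscillators, Phys. Rev. E 48 (1993) 3470.

[3] K. Okuda, Variety and generality of clustering in globally coupled oscillators, Physica D 63 (1993) 424.

[4] S. Achuthan, C. Canavier, Phase-resetting curves determine synchronization, phase locking, and clustering in networks of neural oscillators, J. Neurosci. 29 (2009) 5218.

[5] P. Tass, Phase Resetting in Medicine and Biology, Springer, 1999.

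[6] L. Lücken, S. Yanchuk, Two-cluster bifurcations in systems of globally pulse-coupled oscillators, Physica D 241 (2012) 350; arXiv:1103.6154.

[7] L. Lücken, S. Yanchuk, Emergence of one- and two-cluster states in populations of globally pulse-coupled oscillators, arXiv:1101.4487.

[8] P. Goel, B. Ermentrout, Synchrony, stability, and firing patterns in pulse-coupled oscillators, Physica D 163 (2002) 191.

[9] G. Orosz, J. Moehlis, P. Ashwin, Designing the dynamics of globally coupled oscillators, Prog. Theor. Phys. 122 (2009) 611.

[10] A. Mauroy, R. Sepulchre, Clustering behaviors in networks of integrate-and-fire oscillators, Chaos 18 (2008) 037122.

[11] C. Kirst, M. Timme, Partial reset in pulse-coupled oscillators, arXiv:0812.1786.

[12] V. Klinshov, L. Lücken, D. Shchapin, V. Nekorkin, S. Yanchuk, Emergence and combinatorial accumulation of jittering regimes in spiking oscillators with delayed feedback, arXiv:1512.03567.

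[13] S. Olmi, A. Politi, A. Torcini, Stability of the splay state in networks of pulse-coupled neurons, arXiv:1201.6594.

[14] S. Olmi, A. Politi, A. Torcini, Linear stability in networks of pulse-coupled neurons, arXiv:1311.2731.

[15] A. Politi, M. Rosenblum, On the equivalence of phase-oscillator and integrate-and-fire models, arXiv:1504.06126.

[16] S. Watanabe, S. Strogatz, Constants of motion for superconducting Josephson arrays, Physica D 74 (1994) 197.

[17] I. León, D. Pazó, Phase reduction beyond the first order: the case of the mean-field complex Ginzburg–Landau equation, Phys. Rev. E 100 (2019) 012211.

[18] V. Gelfreich, A. Vieiro, Interpolating vector fields for near identity maps and averaging, Nonlinearity 31 (2018) 4263.
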